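# When Can an Efficient Sanitizer Beat the Noisy Histogram?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-interactive private data release when the curator has enough time to enumerate the data universe $X$, but not the concept class $\mathcal C$. Dwork, Naor, Reingold, Rothblum and Vadhan (STOC '09) showed that a noisy histogram is then useful once the database has roughly $\sqrt{|X|}$ rows, whereas an inefficient curator needs only $\mathrm{poly}(\log|X|,\log|\mathcal C|)$ rows. They proved a nearly matching hardness result for synthetic output. For arbitrary data structures, the best published bound is about $|X|^{1/7}$ rows, and it assumes indistinguishability obfuscation.

We determine the threshold, and also the exact complexity assumption behind it. Let the concepts be circuits of size $|X|^\gamma$, for an arbitrarily small constant $\gamma>0$.

1. If one-way functions exist, the least per-concept error of an efficient $(\varepsilon,\delta)$-differentially private sanitizer on $n\ll|X|$ rows, with any form of output, is
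$$\Theta\Big(\min\Big\{1,\ \frac{\sqrt{|X|}}{\varepsilon n},\ \frac1{\sqrt{\delta n}}\Big\}\Big).$$
The three terms are achieved by ignoring the data, by the noisy histogram, and by publishing a random sample of the rows.
2. Cryptography is not needed. An efficient sanitizer that improves on this bound by any unbounded factor, on every explicitly given universe, exists *if and only if* polynomial-size circuits are PAC learnable. Both sides of the equivalence are non-uniform.
3. There is therefore no middle ground. If some efficient data structure is useful with $o(\sqrt{|X|})$ rows, then *synthetic data* can be generated efficiently, with pure differential privacy, from a number of rows polynomial in the size of one concept.

**Keywords:** differential privacy, query release, PAC learning, one-way functions, traitor tracing.

## 1 Introduction

A curator holds a database of $n$ rows from a universe $X$. She wishes to publish, once and with differential privacy [DMNS06], an object from which anyone can estimate the fraction of rows satisfying any concept $c:X\to\{0,1\}$ in a class $\mathcal C$. Blum, Ligett and Roth [BLR08] showed that $\mathrm{poly}(\log|X|,\log|\mathcal C|)$ rows suffice if running time is ignored. Dwork *et al.* [DNR+09] asked what can be done efficiently. Their algorithm and its successors, notably private multiplicative weights [HR10], come close to the inefficient bound in time $\mathrm{poly}(|X|,|\mathcal C|)$.

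The dependence on $|\mathcal C|$ is the characteristic difficulty of the non-interactive setting. The curator does not know which questions will be asked, so the natural class is that of *all* simple questions, and this class is huge even when each row has only a few attributes. For this case [DNR+09] offered one algorithm: add independent noise to the count of every element of $X$. It never looks at the concepts, and it needs about $\sqrt{|X|}$ rows. Can an efficient curator gain anything from knowing that the questions will be simple?

**Earlier hardness results.** For synthetic output, and for synthetic output with signed rows, [DNR+09] showed that one-way functions imply hardness just below $\sqrt{|X|}$ rows. That argument, like later ones for synthetic data and coresets [UV11, GGK+26], relies on the form of the output.

For arbitrary data structures, [DNR+09] connected hardness to traitor tracing [CFN94]. Rows play the role of keys, so a universe of polynomial size calls for keys of logarithmic length. Kowalczyk, Malkin, Ullman and Zhandry [KMUZ16] built such a scheme from indistinguishability obfuscation and obtained hardness for $|X|=\tilde O(n^7)$. Kowalczyk, Malkin, Ullman and Wichs [KMUW18] needed only one-way functions, but their universe has superpolynomial size. So does the universe in Ullman's result on answering $n^{2+o(1)}$ given queries [Ull13].

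| | Outputs ruled out | Universe size | Assumption |
|---|---|---|---|
| [DNR+09] | synthetic, possibly signed | $n^{2+a}$, any $a>0$ | one-way functions |
| [KMUZ16] | arbitrary | $\tilde O(n^7)$ | obfuscation and one-way functions |
| [KMUW18] | arbitrary | superpolynomial | one-way functions |
| Corollary 3.2 | arbitrary | $O(n^2)$, optimal | one-way functions |
| Theorem 4.2 | arbitrary | any $\omega(n^2)$ | circuits are not learnable (also necessary) |

Table 1: Hardness of sanitizing $n$ rows for a large concept class, with constant error and constant $\varepsilon$.

**This work.** We show that an efficient curator gains nothing from simplicity, unless circuits can be learned. In that event, almost everything that is possible inefficiently becomes possible efficiently. One consequence is a sharp separation between interactive and non-interactive privacy. Let $X=\{0,1\}^d$, let the concepts be circuits of size $\mathrm{poly}(d)$, and allow time $2^{O(d)}$. An interactive curator needs $\mathrm{poly}(d)$ rows [HR10]. If subexponentially secure one-way functions exist, a non-interactive curator needs $2^{d/2-o(d)}$.

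**Notation.** We write $N=|X|$, use $n$ for the number of rows, and use $s$ for the circuit size of the concepts. Logarithms are to base 2.

### 1.1 Negative Results for Arbitrary Data Structures

Our hard instance consists of one hidden question that can be phrased in many ways. Each phrasing is a concept $c_u$. The universe contains two relevant kinds of points. An *even* point gives the same answer to all phrasings. An *odd* point gives a pattern of answers that is almost orthogonal to the pattern of every other odd point. The essential property is that the full description of any single $c_u$ does not reveal which points are even and which are odd.

We fill most of the database with even points, chosen so that the count is a random number, and fill the rest with odd points. The data structure is evaluated on one phrasing at a time. To report the count, it must respond to the even rows. It cannot tell the two kinds apart, so it responds equally to the odd rows, by about $1/n$ each. Across all phrasings, its answers therefore have correlation about $1/n$ with the pattern of a typical odd row of the database. By Bessel's inequality, their correlation with a typical odd point outside the database is only about $1/\sqrt N$. When $n\ll\sqrt N$, this contradicts privacy.

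The phrasings come from a parity check. Attach a pseudorandom string $v$ to each point, with every coordinate generated by a separate small circuit. A phrasing omits one of these circuits. It fills in the missing coordinate so as to make the parity even, and applies a fixed quadratic form to the result. If $v$ has even parity, this always restores $v$. If $v$ has odd parity, different omissions give different strings. Without the omitted circuit, the parity of $v$ is hidden.

**Ideas from earlier work.** The observation that the sanitizer never sees the tracing queries, so that security for very few of them suffices, is from [KMUZ16, KMUW18]. Hiding which rows are traceable is related to risky traitor tracing [GKRW18]. Randomizing the count to force a correlation is the fingerprinting method [BUV14, DSS+15]. Statelessness was exploited in the information-theoretic bounds of [DNV12]. What is new is the family of phrasings. It needs secrecy for only one query, and it makes a constant fraction of the universe usable as rows.

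### 1.2 Positive Results from Learning

The reduction uses very little about the strings $v$. They may be the labels that arbitrary small circuits assign to arbitrary points. A sanitizer that beats the histogram distinguishes all such labelings from random ones. By the connection between refutation and learning [DLS14, Vad17], it then yields a PAC learner.

Conversely, a learner can supply the update directions for multiplicative weights. This direction is the easier one, and it combines known tools: reductions from query release to learning [GHRU11, HRS12], the agnostic form of the refutation connection [KL18], and averaging over disjoint subsamples [NRS07].

## 2 Preliminaries and Definitions

Let $\mathcal C_s$ be the class of Boolean circuits with $s$ inputs and at most $s$ gates. For a function $g$ and a distribution $P$, we write $g(P)$ for the mean of $g$ under $P$. A database $D$ is identified with the uniform distribution on its rows, so $c(D)$ is a fractional count. Algorithms are randomized circuits, and *efficient* means of polynomial size.

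### 2.1 Sanitizers

**Definition 2.1** (Sanitizer)**.** An *$(N,s,n)$-sanitizer* $A$ receives a universe $X\subseteq\{0,1\}^s$, as a list of $N$ distinct points, and a database $D\in X^n$. It outputs a circuit that maps the description of each $c\in\mathcal C_s$ to a number $A(D)(c)\in[0,1]$. It has *error* $\alpha$ if, for all $X$, $D$ and $c$,
$$\mathbb E\big[(A(D)(c)-c(D))^2\big]\le\alpha^2 .$$
It is *$(\varepsilon,\delta)$-differentially private* if, for all $X$, all $D,D'$ differing in one row, and all events $E$,
$$\Pr[A(D)\in E]\le e^\varepsilon\Pr[A(D')\in E]+\delta .$$

This covers every data structure with an efficient evaluation procedure, since the coins of that procedure can be included in the output. The accuracy requirement is weak, which strengthens the lower bounds. If all answers are within $\alpha$ with probability $1-\beta$, as required in [DNR+09], then the error in our sense is at most $\sqrt{\alpha^2+\beta}$.

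Three efficient sanitizers serve as benchmarks.

- Always answering $1/2$ gives error $1/2$.
- Adding Laplace noise of scale $2/\varepsilon$ to each of the $N$ counts, and clipping the answers to $[0,1]$, is $(\varepsilon,0)$-private and gives error $\sqrt{8N}/(\varepsilon n)$.
- If $\delta n\ge1$, publishing $\lfloor\delta n\rfloor$ random rows is $(0,\delta)$-private and gives error $1/\sqrt{\delta n}$.

We use privacy only through the following standard fact.

**Claim 2.1.** *Let $y,y^\circ$ be the outputs of an $(\varepsilon,\delta)$-private algorithm on neighboring databases, with $\varepsilon\le1$. Let $W$ be a function with $|W|\le\Lambda$. Then*
$$\mathbb E\,W(y)\le\mathbb E\,W(y^\circ)+2\varepsilon\,\mathbb E|W(y^\circ)|+2\delta\Lambda .$$

*Proof.* Write $W=W_+-W_-$. Integrating the privacy inequality over level sets gives
$$\mathbb E W_+(y)\le e^\varepsilon\,\mathbb E W_+(y^\circ)+\delta\Lambda,\qquad \mathbb E W_-(y)\ge e^{-\varepsilon}\,\mathbb E W_-(y^\circ)-\delta\Lambda .$$
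Subtract, and use $1-e^{-\varepsilon}\le e^\varepsilon-1\le2\varepsilon$. □

### 2.2 Learning and Pseudorandom Labels

**Definition 2.2** (Learnability [Val84])**.** *Circuits are learnable* if for every $s$ there is an algorithm of size $\mathrm{poly}(s)$ with the following property. For every distribution $P$ on $\{0,1\}^s$ and every $f\in\mathcal C_s$, given independent examples $(z,f(z))$ with $z\sim P$, it outputs a circuit whose expected disagreement with $f$ under $P$ is at most $1/10$.

**Definition 2.3** (Source)**.** An *$(N,s_0)$-source* is any distribution on pairs $(Z,f)$, where $Z=(z_1,\dots,z_N)$ is a list of $s_0$-bit strings and $f\in\mathcal C_{s_0}$. Write $f(Z)=(f(z_1),\dots,f(z_N))$, and let $U_N$ be uniform on $\{0,1\}^N$. The *advantage* of a test $T$ against the source is
$$\Pr[T(Z,f(Z))=1]-\Pr[T(Z,U_N)=1].$$

A source need not be efficiently samplable. One-way functions, which we take to be secure against circuits, imply that circuits are not learnable [HILL99, GGM86, Val84]. The converse is not known.

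## 3 Hardness of Sanitizing with Arbitrary Output

All our negative results follow from one unconditional reduction. The proofs are in Appendix A.

**Theorem 3.1.** *There is a constant $c_0$ such that the following holds for all sufficiently large $N$. Let $m$ and $B$ be positive integers, with $B$ even and*
$$B\ge\max\{N^{3/m},\log^4N\},\qquad mB\le N,\qquad 2^m\le\sqrt N .$$
*Put $M=N/2^{m+2}$. Let $s\ge c_0mBs_0$, $\ 100\le n\le M$, $\ \varepsilon\le1$ and $\delta\le1/400$. Suppose there is an $(\varepsilon,\delta)$-private $(N,s,n)$-sanitizer of size $S$ with error*
$$0<\alpha\le\min\Big\{\frac25,\ \frac{\sqrt M}{1200\,\varepsilon n},\ \frac1{1000\sqrt{\delta n}}\Big\}. \tag{1}$$
*Then every $(N,s_0)$-source has a test of size $\mathrm{poly}(S,N,s)$ with advantage greater than $N^{-4}$.*

Applying the theorem to a pseudorandom function shows that the three benchmarks are optimal, even over the fixed universe $\{0,1\}^d$.

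**Corollary 3.2.** *Assume one-way functions exist. For every $\gamma>0$ there is a $c>0$ with the following property. Consider any family of $(\varepsilon,\delta)$-private sanitizers of size $\mathrm{poly}(N)$ for the universe $\{0,1\}^d$, $N=2^d$, and for circuits of size $N^\gamma$. Suppose that $100\le n\le cN$, $\varepsilon\le1$ and $\delta\le1/400$. Then for all large $d$ the error exceeds*
$$\min\Big\{\frac25,\ \frac{c\sqrt N}{\varepsilon n},\ \frac c{\sqrt{\delta n}}\Big\}.$$

**Corollary 3.3.** *Assume subexponentially secure one-way functions exist. There is a polynomial $p$ with the following property. Every family of $(1,o(1/n))$-private sanitizers of size $2^{O(d)}$, on $n\ge100$ rows from $\{0,1\}^d$, that has error $2/5$ on circuits of size $p(d)$ must have $n\ge2^{d/2-O(d/\log d)}$.*

Applying the theorem to all sources at once removes the cryptographic assumption.

**Definition 3.1** (Beating the histogram)**.** *The histogram can be beaten* if, for some $\gamma\in(0,1]$ and all large $N$, there is an $(\varepsilon,\delta)$-private $(N,\lceil N^\gamma\rceil,n)$-sanitizer of size $\mathrm{poly}(N)$ with error $\alpha\le 2/5$. The parameters are functions of $N$ satisfying $100\le n=o(N)$, $\varepsilon\le1$, $\delta\le1/400$ and
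$$\alpha=o\Big(\min\Big\{\frac{\sqrt N}{\varepsilon n},\ \frac1{\sqrt{\delta n}}\Big\}\Big).$$

For example, it is enough to achieve error $2/5$ and $(1,o(1/n))$-privacy with $n=o(\sqrt N)$ rows.

**Theorem 3.4.** *If the histogram can be beaten, then circuits are learnable.*

**Remark 3.1.** The concepts in the proof are polynomials of degree two over $\mathbb F_2$ in the functions supplied by the source. The same proof therefore applies to restricted classes: beating the histogram for quadratic polynomials in members of a class $\mathcal F$ gives a learner for $\mathcal F$. In particular, beating it for Boolean formulas gives a learner for formulas. Beating it for sparse polynomials over $\mathbb F_2$ gives a learner for those, and hence for decision trees once negated variables are added as inputs.

## 4 Positive Results

The converse of Theorem 3.4 holds in a strong form. The proof is in Appendix B.

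**Theorem 4.1.** *Suppose circuits are learnable. Then for all $N,s$, all $\alpha,\varepsilon\in(0,1]$ and all $n\ge\mathrm{poly}(s,1/\alpha,1/\varepsilon)$, there is an $(\varepsilon,0)$-private $(N,s,n)$-sanitizer of size $\mathrm{poly}(N,n)$ that outputs a synthetic database over $X$. With probability at least $9/10$, this database is $\alpha$-accurate for all concepts in $\mathcal C_s$ simultaneously.*

Together, the two directions give our main result.

**Theorem 4.2.** *The following are equivalent.*

1. *The histogram can be beaten, by a sanitizer with any form of output.*
2. *Circuits are learnable.*
3. *Synthetic data can be generated with pure differential privacy from $\mathrm{poly}(s,1/\alpha,1/\varepsilon)$ rows, as in Theorem 4.1.*

*Proof.* Theorems 3.4 and 4.1 give $1\Rightarrow2\Rightarrow3$. For $3\Rightarrow1$, take accuracy $1/10$, $\varepsilon=1$, $\delta=0$ and $n=\lceil N^{1/3}\rceil$. Choose $\gamma$ small enough that this $n$ suffices for $s=\lceil N^\gamma\rceil$. The error is at most $\sqrt{1/100+1/10}<2/5$, while $\sqrt N/(\varepsilon n)\to\infty$. □

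## 5 Conclusions and Open Problems

For a universe that can be enumerated and a class of simple concepts that cannot, there are only two possibilities. If circuits are not learnable, no efficient general-purpose sanitizer improves on histograms and subsamples by a factor tending to infinity. If they are learnable, a number of rows polynomial in the size of a concept suffices, even for synthetic data.

Several questions remain. Theorem 3.4 uses the minimax theorem, so its learner is non-uniform even when the sanitizer is uniform. We do not know a uniform equivalence. Our reduction also evaluates the released data structure, so it says nothing about an efficient curator whose output takes exponential time to interpret. Finally, we have not treated the opposite regime, of a fixed polynomial-size class over a huge universe. There the curator can see every phrasing, and our construction does not apply.

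## References

[BLR08] A. Blum, K. Ligett, and A. Roth. A learning theory approach to non-interactive database privacy. In *STOC*, 2008.

[BUV14] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

[CFN94] B. Chor, A. Fiat, and M. Naor. Tracing traitors. In *CRYPTO*, 1994.

[DLS14] A. Daniely, N. Linial, and S. Shalev-Shwartz. From average case complexity to improper learning complexity. In *STOC*, 2014.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[DNR+09] C. Dwork, M. Naor, O. Reingold, G. N. Rothblum, and S. Vadhan. When and how can data be efficiently released with privacy? Published as: On the complexity of differentially private data release: efficient algorithms and hardness results. In *STOC*, 2009.

[DNV12] C. Dwork, M. Naor, and S. Vadhan. The privacy of the analyst and the power of the state. In *FOCS*, 2012.

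[DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.

[GGK+26] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, and P. Manurangsi. Computational hardness of private coreset. arXiv:2602.17488, 2026.

[GGM86] O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 33(4), 1986.

[GHRU11] A. Gupta, M. Hardt, A. Roth, and J. Ullman. Privately releasing conjunctions and the statistical query barrier. In *STOC*, 2011.

[GKRW18] R. Goyal, V. Koppula, A. Russell, and B. Waters. Risky traitor tracing and new differential privacy negative results. In *CRYPTO*, 2018.

[HILL99] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28(4), 1999.

[HR10] M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

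[HRS12] M. Hardt, G. N. Rothblum, and R. Servedio. Private data release via learning thresholds. In *SODA*, 2012.

[KL18] P. Kothari and R. Livni. Improper learning by refuting. In *ITCS*, 2018.

[KMUW18] L. Kowalczyk, T. Malkin, J. Ullman, and D. Wichs. Hardness of non-interactive differential privacy from one-way functions. In *CRYPTO*, 2018. ePrint 2017/1107.

[KMUZ16] L. Kowalczyk, T. Malkin, J. Ullman, and M. Zhandry. Strong hardness of privacy from weak traitor tracing. In *TCC*, 2016. arXiv:1607.06141.

[LY94] R. Lipton and N. Young. Simple strategies for large zero-sum games with applications to complexity theory. In *STOC*, 1994.

[NRS07] K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In *STOC*, 2007.

[Sch90] R. Schapire. The strength of weak learnability. *Machine Learning*, 5(2), 1990.

[Ull13] J. Ullman. Answering $n^{2+o(1)}$ counting queries with differential privacy is hard. In *STOC*, 2013.

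[UV11] J. Ullman and S. Vadhan. PCPs and the hardness of generating private synthetic data. In *TCC*, 2011.

[Vad17] S. Vadhan. On learning vs. refutation. In *COLT*, 2017.

[Val84] L. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11), 1984.

[Yao82] A. Yao. Theory and applications of trapdoor functions. In *FOCS*, 1982.

## A Hardness Proofs

### A.1 From a Sanitizer to a Distinguisher

*Proof of Theorem 3.1.* Let $A$ be the sanitizer. Fix a source, and suppose for contradiction that no test of size $\mathrm{poly}(S,N,s)$ has advantage above $\eta=N^{-4}$. Negating a test changes the sign of its advantage, so the bound holds in absolute value. The tests below use random choices and further independent draws from the source. These can be fixed by averaging, so the size of the tests does not depend on the source.

**The gadget.** For $v\in\mathbb F_2^B$, let
$$\mathrm{par}(v)=\sum_j v_j,\qquad \mathrm{IP}(v)=v_1v_2+v_3v_4+\dots+v_{B-1}v_B .$$
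Let $\bar\jmath$ be the index paired with $j$ in $\mathrm{IP}$. Let $v^{[j]}$ be $v$ with its $j$-th coordinate replaced by the sum of all the others. Then $v^{[j]}$ does not depend on $v_j$. It equals $v$ if $\mathrm{par}(v)=0$, and it is $v$ with coordinate $j$ flipped otherwise. Hence
$$\mathrm{IP}(v^{[j]})=\mathrm{IP}(v)+\mathrm{par}(v)\,v_{\bar\jmath}. \tag{2}$$

**The data universe.** Draw $mB$ independent pairs $(Z^{b,j},f^{b,j})$ from the source, for $b\in[m]$ and $j\in[B]$. For $x\in[N]$, the $x$-th point of the universe is the concatenation of $x$ and all the strings $z^{b,j}_x$, padded to length $s$. We refer to this point simply as $x$. Define the *tables*
$$v_{b,j}(x)=f^{b,j}(z^{b,j}_x),\qquad v_b(x)=(v_{b,1}(x),\dots,v_{b,B}(x)).$$

**The concepts.** For $u\in[B]^m$, put
$$a_x(u)=\prod_{b=1}^m(-1)^{\mathrm{IP}(v_b(x)^{[u_b]})},\qquad c_u(x)=\frac{1+a_x(u)}2 .$$
The concept $c_u$ has a circuit of size $O(mBs_0)\le s$. This circuit can be written down *without* the $m$ circuits $f^{b,u_b}$, which we call *omitted*.

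We regard $a_x$ as a vector indexed by $u$, with inner product $\langle g,h\rangle=\mathbb E_u[g(u)h(u)]$. Thus $\|a_x\|=1$.

Call $x$ *even* if $\mathrm{par}(v_b(x))=0$ for all $b$, and *odd* if $\mathrm{par}(v_b(x))=1$ for all $b$. By (2), the vector $a_x$ of an even point is constant. Let $E^+$ and $E^-$ be the sets of even points on which this constant is $+1$ and $-1$, and let $O$ be the set of odd points. Call the tables *good* if

- **(G1)** each of $E^+$, $E^-$ and $O$ has at least $M$ points, and
- **(G2)** $|\langle a_x,a_{x'}\rangle|\le1/N$ for all distinct $x,x'\in O$.

Under (G2), the Gram matrix of $(a_x)_{x\in O}$ has norm at most 2. Therefore
$$\sum_{x\in O}\langle g,a_x\rangle^2\le2\|g\|^2\qquad\text{for every vector } g. \tag{3}$$

**Claim A.1.** *The tables are good with probability at least $1-2N^{-2}$.*

*Proof.* First let all tables be uniformly random. Both $(-1)^{\mathrm{IP}(v)}$ and $(-1)^{\mathrm{IP}(v)+\mathrm{par}(v)}$ have mean $\pm2^{-B/2}$. So, conditioned on a point being even, each sign has probability at least $3/8$. Each of the three sets thus contains each point independently with probability at least $\frac38\,2^{-m}$. Since $N/2^m\ge\sqrt N$, a Chernoff bound shows that (G1) fails with probability $e^{-\Omega(\sqrt N)}$.

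For odd $x$ and $x'$, equation (2) gives
$$|\langle a_x,a_{x'}\rangle|=\prod_{b=1}^m\Big|\frac1B\sum_{j=1}^B(-1)^{v_{b,j}(x)+v_{b,j}(x')}\Big|. \tag{4}$$
Consider the factors on the right for all pairs of distinct points, odd or not. By Hoeffding's inequality, they are all at most $B^{-1/3}$, except with probability $2mN^2e^{-B^{1/3}/2}$. In that case the product is at most $B^{-m/3}\le1/N$. As $B\ge\log^4N$, random tables are good with probability at least $1-N^{-2}$.

By (4), goodness can be tested in time $\mathrm{poly}(N)$. Replacing the random tables by the real ones, one at a time, changes its probability by at most $mB\eta\le N^{-3}$. □

**The database distribution.** Let $k=\lfloor n/10\rfloor$, so that $n/11\le k\le n/10$. If (G1) holds, sample as follows.

1. Choose $t$ uniformly from $\{0,\dots,n-k\}$.
2. Choose $t$ distinct random points of $E^+$ and $n-k-t$ distinct random points of $E^-$.
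3. Choose distinct random points $x_1,\dots,x_k,x'_1,\dots,x'_k$ of $O$.
4. Let $D$ consist of the chosen even points and $x_1,\dots,x_k$, in random order.

The points $x'_i$ are left out of the database and serve as controls. Run the sanitizer, and define the vectors
$$y(u)=2A(D)(c_u)-1,\qquad e=y-\frac1n\sum_{x\in D}a_x,\qquad \Delta_i=a_{x_i}-a_{x'_i}.$$
Put $\beta=2\alpha\le4/5$. For every fixed database and every $u$, we have $\mathbb E[e(u)^2]\le\beta^2$.

Finally, choose $u$ uniformly and define
$$\Gamma=e(u)\sum_{i=1}^k\Delta_i(u).$$
Set $\Gamma=0$ if (G1) fails. Note that $|\Gamma|\le4k$. We call this the *real experiment*.

In the *ideal experiment*, $u$ is chosen first, and the $m$ omitted tables $v_{b,u_b}$ are replaced by uniformly random ones. The sets $E^\pm$ and $O$, the database and $\Gamma$ are then computed from the modified tables. The universe and the concept $c_u$ are unchanged. No other concept is needed to compute $\Gamma$.

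**Intuition.** An odd row contributes $a_{x_i}/n$ to the true answers. Privacy forces the error to cancel almost all of this contribution, so $\mathbb E\,\Gamma$ is close to $-k/n$ in the real experiment. In the ideal experiment, odd and even rows look the same. Cancelling the former would mean cancelling the latter, which accuracy forbids.

**Claim A.2.** *In the real experiment, $\mathbb E\,\Gamma\le-0.93\,k/n$.*

*Proof.* Fix draws from the source for which the tables are good. Averaging over $u$ gives $\mathbb E\,\Gamma=\sum_i\mathbb E\langle e,\Delta_i\rangle$. Define
$$h_i=\frac1n\sum_{x\in D,\ x\ne x_i}a_x,\qquad W_i(y)=\langle y-h_i,\Delta_i\rangle .$$
Since $e=y-h_i-a_{x_i}/n$, condition (G2) gives
$$\langle e,\Delta_i\rangle=W_i(y)-\theta_i,\qquad\text{where } \theta_i=\frac{1-\langle a_{x_i},a_{x'_i}\rangle}n\in\Big[\frac{0.99}n,\frac2n\Big]. \tag{5}$$
Let $\lambda=1100\beta^2$ and $\Lambda=\lambda+2/n$. Let $\widetilde W_i$ be $W_i$ clipped to $[-\Lambda,\Lambda]$.

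*Clipping loses little.* By (5),
$$W_i(y)-\widetilde W_i(y)\le\big(|\langle e,\Delta_i\rangle|-\lambda\big)_+\le\frac{\langle e,\Delta_i\rangle^2}{4\lambda}.$$
The $2k$ chosen odd points are distinct, so (3) gives $\sum_i\langle e,\Delta_i\rangle^2\le4\|e\|^2$. Hence
$$\sum_i\mathbb E\big[W_i(y)-\widetilde W_i(y)\big]\le\frac{\beta^2}\lambda=\frac1{1100}\le\frac{0.01\,k}n. \tag{6}$$

*The score is small when the row is absent.* Fix $i$. Let $D^\circ$ be $D$ with $x_i$ replaced by the first point of the universe, and let $y^\circ$ be the answer vector obtained from $A(D^\circ)$. The vector $y^\circ-h_i$ is the error vector of that run plus a vector of norm $1/n$. So $\mathbb E\|y^\circ-h_i\|^2\le(\beta+1/n)^2$.

Condition on the other $n-1$ rows, their positions, and $y^\circ$. Then $(x_i,x'_i)$ is a uniformly random ordered pair of distinct points from a subset of $O$ of size at least $M-k\ge0.9M$. Exchanging the two points negates $\widetilde W_i(y^\circ)$, so $\mathbb E\,\widetilde W_i(y^\circ)=0$. By (3) and the Cauchy–Schwarz inequality,
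$$\mathbb E|\widetilde W_i(y^\circ)|\le2\,\mathbb E|\langle y^\circ-h_i,a_{x_i}\rangle|\le2\sqrt{\frac{2(\beta+1/n)^2}{0.9M}}\le\frac{3(\beta+1/n)}{\sqrt M}.$$

*Privacy.* For each fixed choice of rows and controls, $\widetilde W_i$ is a fixed function of the sanitizer's output, and $D,D^\circ$ are neighbors. Apply Claim 2.1 and average:
$$\mathbb E\,\widetilde W_i(y)\le\frac{6\varepsilon\beta}{\sqrt M}+\frac{6\varepsilon}{n\sqrt M}+2200\,\delta\beta^2+\frac{4\delta}n\le\frac{0.04}n. \tag{7}$$
Indeed, each of the four terms is at most $0.01/n$. For the first and third this follows from (1). For the second it holds because $M\ge\sqrt N/4$ is large, and for the fourth because $\delta\le1/400$.

By (5), (6) and (7), good tables give $\mathbb E\,\Gamma\le(0.04+0.01-0.99)k/n=-0.94\,k/n$. By Claim A.1 and $|\Gamma|\le4k$, the remaining tables change the overall bound by $O(1/N)$. This is less than $0.01\,k/n$ for large $N$. □

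**Claim A.3.** *In the ideal experiment, $\mathbb E\,\Gamma\ge-0.90\,k/n$.*

*Proof.* Fix $u$, all the lists $Z^{b,j}$, and all circuits that are not omitted. This fixes the universe, the concept $c_u$, and the sign $a_x(u)$ of every point. The omitted tables are uniform. So the parity vectors $(\mathrm{par}(v_b(x)))_{b\in[m]}$ are uniform and independent over $x\in[N]$. The set $O$ is determined by these vectors, and $E^\pm$ consists of the even points whose fixed sign is $\pm1$.

Since $\Gamma=0$ when (G1) fails, we may condition on (G1). Put
$$R=\sum_i a_{x_i}(u),\qquad R'=\sum_i a_{x'_i}(u).$$
Then $\Gamma=e(u)(R-R')$, and the signs of the rows of $D$ sum to $\sigma=2t-(n-k)+R$.

*Given $t$, $R$ and $R'$, the database is a uniformly random $n$-tuple of distinct points with sign sum $\sigma$.* To see this, take any permutation of $[N]$ that preserves signs, and apply it to the parity vectors and the chosen points together. This preserves their joint distribution, the event (G1), and the values $t,R,R'$. Reordering the rows of $D$ does the same. These two operations act transitively on the tuples of distinct points with sign sum $\sigma$, which proves the assertion.

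It follows that $\mathbb E[e(u)\mid t,R,R']=g(\sigma)$, where $g(\sigma)$ is the mean of $e(u)$ over a uniformly random such tuple and the coins of $A$. The concept $c_u$ belongs to $\mathcal C_s$, so accuracy gives $|g|\le\beta$. The number $t$ is independent of $(R,R')$. Therefore
$$\mathbb E\,\Gamma=\mathbb E\big[G(R)(R-R')\big],\qquad\text{where } G(R)=\frac1{n-k+1}\sum_{t=0}^{n-k}g\big(2t-(n-k)+R\big).$$
The sums defining $G(R)$ and $G(R')$ have the same terms, apart from $|R-R'|/2$ terms in each. Hence $|G(R)-G(R')|\le\beta|R-R'|/(0.9n)$. The pair $(R,R')$ is exchangeable, so
$$\mathbb E\,\Gamma=\tfrac12\,\mathbb E\big[(G(R)-G(R'))(R-R')\big]\ge-\frac\beta{1.8\,n}\,\mathbb E\big[(R-R')^2\big].$$

It remains to bound the second moment of $R-R'=\sum_i\Delta_i(u)$. The cross terms vanish, as exchanging $x_i$ with $x'_i$ negates $\Delta_i(u)$ alone. Two distinct random points of $O$ have different signs with probability at most $|O|/(2(|O|-1))$. So $\mathbb E[\Delta_i(u)^2]\le2.02$ for large $N$. With $\beta\le4/5$, we obtain
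$$\mathbb E\,\Gamma\ge-\frac{0.8\cdot2.02}{1.8}\cdot\frac kn\ge-0.90\,\frac kn. \qquad\square$$

**The test.** The value $\Gamma$ can be computed from $u$, the lists $Z^{b,j}$, all the tables, and the circuits that are not omitted. One samples the database, runs $A$, and evaluates its output on $c_u$. This takes size $\mathrm{poly}(S,N,s)$, and it uses the omitted circuits only through their tables.

Accept with probability $1/2+\Gamma/(8k)$. By Claims A.2 and A.3, the acceptance probabilities in the two experiments differ by at least $0.03/(8n)$. On the other hand, the experiments differ only in $m$ tables, which come from independent draws of the source. Changing them one at a time bounds the difference by $m\eta\le N^{-3}$. Since $n\le N$, this is a contradiction for large $N$. □

### A.2 Hardness from One-Way Functions

*Proof of Corollary 3.2.* We may assume $\gamma\le1$. Set
$$m=\lceil12/\gamma\rceil,\qquad B=2\lceil N^{\gamma/4}\rceil,\qquad s_0=\lfloor N^{\gamma/2}\rfloor. \tag{8}$$
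For large $N$, these satisfy the conditions of Theorem 3.1, with $c_0mBs_0\le N^\gamma$ and $M=\Omega_\gamma(N)$.

By [HILL99, GGM86], there is a pseudorandom function family on $\{0,1\}^d$ whose key length is a small power of $N$ and whose circuits have size at most $s_0$. Let the source consist of the fixed list $Z$ of all $d$-bit strings, suitably padded, and a random member $f$ of the family. No test of size $\mathrm{poly}(N)$ has advantage $N^{-4}$ once $N$ is large.

For this source, the proof of Theorem 3.1 uses only one universe. Its $x$-th point consists of copies of $x$, so each $c_u$ is a circuit on $\{0,1\}^d$, and a sanitizer for that universe suffices. Thus (1) must fail, which gives the corollary with $c=2^{-m}/2400$. □

*Proof of Corollary 3.3.* Under this assumption there is a pseudorandom function family on $\{0,1\}^d$, with circuits of size $s_0=\mathrm{poly}(d)$, against which tests of size $2^{d^2}$ have advantage at most $2^{-d^2}$. Use it as the source, with $B=2d^4$ and $m=\lceil3d/\log B\rceil$. Then $c_0mBs_0=\mathrm{poly}(d)$ and $M=2^{d-O(d/\log d)}$. If $n\le\sqrt M/480$, then (1) holds for large $d$ with $\alpha=2/5$, $\varepsilon=1$ and $\delta=o(1/n)$. This contradicts Theorem 3.1. □

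### A.3 From a Sanitizer to a Learner

*Proof of Theorem 3.4.* Given a circuit size to be learned, choose $N$ polynomially large so that $s_0$ in (8) is at least this size. Since $m$ is constant, a sanitizer as in Definition 3.1 satisfies $n\le M$ and (1) for large $N$. By Theorem 3.1, there is a bound $S'=\mathrm{poly}(N)$ such that every $(N,s_0)$-source has a deterministic test of size $S'$ with advantage above $\eta=N^{-4}$.

**One test for all sources.** Consider the zero-sum game in which one player chooses a pair $(Z,f)$ and the other chooses a test $T$ of size $S'$. The payoff is $T(Z,f(Z))-\mathbb E\,T(Z,U_N)$. A mixed strategy of the first player is exactly a source. By the minimax theorem, some distribution on tests has expected payoff at least $\eta$ against every pair.

There are only $2^{\mathrm{poly}(N)}$ pairs. So, as in [LY94], Hoeffding's inequality and a union bound give a list of $\mathrm{poly}(N)$ tests whose average payoff is at least $\eta/2$ against every pair. Let $T^*$ apply a random test from this list.

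**A weak learner.** We follow [Yao82, Vad17]. Given $N$ examples from $P$ labeled by $f$, choose $i\in[N]$ and bits $r_i,\dots,r_N$ at random. To predict the label of a point $z$, put $z$ in place of the $i$-th example. Keep the true labels of the first $i-1$ examples, and use $r_i,\dots,r_N$ as the remaining labels. Run $T^*$, and predict $r_i$ if it accepts and $1-r_i$ otherwise.

Let $p_i$ be the acceptance probability of $T^*$ on $N$ points from $P$ when the first $i$ labels are true and the rest are random. For $z\sim P$, the prediction is correct with probability
$$\frac12+\frac1N\sum_{i=1}^N(p_i-p_{i-1})=\frac12+\frac{p_N-p_0}N\ge\frac12+\frac\eta{2N}.$$
Fixing the examples and the coins gives a hypothesis circuit. With probability at least $\eta/(2N)$, its accuracy is at least $1/2+\eta/(4N)$. By repeating polynomially often and testing on fresh examples, we find a hypothesis of accuracy $1/2+\eta/(8N)$ with high probability.

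This works for every $P$ and every $f\in\mathcal C_{s_0}$. Schapire's boosting theorem [Sch90] converts any distribution-free learner with inverse-polynomial advantage into one with any desired constant error, using polynomially many calls. Hence circuits are learnable. □

## B Details of the Positive Result

### B.1 Finding an Update Direction

**Lemma B.1.** *Suppose circuits are learnable, and let $\alpha\in(0,1]$. There are $\ell=\mathrm{poly}(s/\alpha)$, $\zeta=1/\mathrm{poly}(s/\alpha)$ and an algorithm $\mathrm{Dir}$ of size $\mathrm{poly}(s/\alpha)$ with the following property. Given $\ell$ samples from each of two distributions $P,Q$ on $\{0,1\}^s$, it outputs a circuit $g:\{0,1\}^s\to[-1,1]$ such that*

1. *$\mathbb E[g(P)-g(Q)]\ge0$ always, and*
2. *$\mathbb E[g(P)-g(Q)]\ge\zeta$ if $|c(P)-c(Q)|>\alpha/3$ for some $c\in\mathcal C_s$.*

*Proof.* For a bit $\omega$, an *$\omega$-pair* is a pair $(w,o)$, where $o$ is a uniform bit and $w$ is drawn from $P$ if $o=\omega$ and from $Q$ otherwise. A labeled example consists of $r$ independent $\omega$-pairs, with label $\omega$, for a uniform bit $\omega$. The algorithm has three steps.

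1. Run the learner, for circuits of size $O(rs)$, on such examples. Let $H$ be its hypothesis.
2. Choose $i\in[r]$ and a bit $o$ at random. Fix independent 1-pairs in the positions before $i$ and independent 0-pairs in the positions after $i$. Let $h(w)$ be $2o-1$ times the value of $H$ when $(w,o)$ is placed in position $i$.
3. Draw fresh $w\sim P$ and $w'\sim Q$, and output $g=\frac12\big(h(w)-h(w')\big)\,h$.

By the last step,
$$\mathbb E[g(P)-g(Q)]=\tfrac12\,\mathbb E\big[(h(P)-h(Q))^2\big]\ge0. \tag{9}$$

Now suppose that $c(P)-c(Q)>\alpha/3$, negating $c$ if necessary. Let a pair $(w,o)$ vote for $o$ if $c(w)=1$, and for $1-o$ otherwise. An $\omega$-pair votes for $\omega$ with probability more than $1/2+\alpha/6$. The majority vote is a circuit of size $O(rs)$, and it differs from the label with probability at most $e^{-\alpha^2r/18}$.

The learner uses $\mathrm{poly}(rs)$ examples. So for a suitable odd $r=\mathrm{poly}(s/\alpha)$, the majority vote agrees with the label on all training examples and on one test example, with probability at least $9/10$. Hence $H$ predicts the label of the test example with probability at least $4/5$, which gives
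$$\mathbb E[H\mid\omega=1]-\mathbb E[H\mid\omega=0]\ge\tfrac12 .$$
For a fixed $i$, the quantity $\mathbb E[h(P)-h(Q)]$ is exactly the change in $\mathbb E\,H$ when position $i$ is switched from a 0-pair to a 1-pair. These changes telescope, so $\mathbb E[h(P)-h(Q)]\ge1/(2r)$. By (9) and Jensen's inequality, we may take $\zeta=1/(8r^2)$. □

### B.2 The Generator

*Proof of Theorem 4.1.* Let $P$ be the uniform distribution on the rows of the database. Set
$$T=\Big\lceil s\Big(\frac{180}{\alpha\zeta}\Big)^2\Big\rceil,\qquad \xi=\sqrt{s/T},\qquad p=\Big\lceil\frac{9\ln(60|\mathcal C_s|)}{2\alpha^2}\Big\rceil,\qquad K=\Big\lceil\frac{8(T\ell+p)}\varepsilon\Big\rceil,$$
and assume $n\ge30(TK\ell)^2$.

**Construction.**

1. Draw $TK\ell$ independent uniform row indices. If two coincide, output a fixed database and stop. Otherwise divide the indexed rows into batches $D_{t,j}$ of size $\ell$, for $t\in[T]$ and $j\in[K]$.
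2. Let $Q_1$ be uniform on $X$. In round $t=1,\dots,T$, draw a list $w_t$ of $\ell$ samples from $Q_t$, and set
$$g_t=\frac1K\sum_{j=1}^K\mathrm{Dir}(D_{t,j},w_t),\qquad Q_{t+1}(x)\propto Q_t(x)\,e^{\xi g_t(x)} .$$
3. Output $p$ independent samples from $\bar Q=\frac1T\sum_{t\le T}Q_t$.

Each $Q_t$ is stored as a table of $N$ weights, so the size is $\mathrm{poly}(N,n)$.

**Differential privacy.** Fix the indices and the coins of $\mathrm{Dir}$, which do not depend on the data. We show privacy even if all $T\ell+p$ samples are published. Condition on the samples drawn so far. Changing one row affects at most one call to $\mathrm{Dir}$, so it changes at most one $g_t$, by at most $2/K$ at each point. It therefore changes every probability under each $Q_t$, and under $\bar Q$, by a factor of at most $e^{4\xi/K}$.

The total privacy loss is at most $4\xi(T\ell+p)/K\le\varepsilon/2$. All probabilities are at least $e^{-2T}/N$. So polynomially many random bits realize them with exponentially small relative error, and the remaining $\varepsilon/2$ covers this rounding.

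**Utility.** Step 1 stops with probability at most $1/60$. We analyze the process without that rule, in which the batches are independent samples from $P$. Since $|g_t|\le1$ and $\xi\le1$,
$$\mathrm{KL}(P\|Q_{t+1})-\mathrm{KL}(P\|Q_t)=-\xi g_t(P)+\ln\mathbb E_{Q_t}e^{\xi g_t}\le-\xi\big(g_t(P)-g_t(Q_t)\big)+\xi^2 .$$
Summing over $t$, and using $\mathrm{KL}(P\|Q_1)\le\ln N\le s$, gives
$$\sum_{t=1}^T\big(g_t(P)-g_t(Q_t)\big)\le2\sqrt{sT}.$$

Call round $t$ *bad* if $|c(P)-c(Q_t)|>\alpha/3$ for some $c\in\mathcal C_s$. By Lemma B.1, the expectation of the $t$-th summand, given the earlier rounds, is nonnegative. It is at least $\zeta$ if the round is bad. So the expected fraction of bad rounds is at most $2\sqrt{s/T}/\zeta\le\alpha/90$.

By Markov's inequality, this fraction is at most $\alpha/3$ except with probability $1/30$. In that case $|c(\bar Q)-c(P)|\le2\alpha/3$ for every $c\in\mathcal C_s$. By Hoeffding's inequality and a union bound, the $p$ output rows are within $\alpha/3$ of $\bar Q$ on every concept, except with probability $1/30$. The total failure probability, including the effect of rounding, is less than $1/10$. □
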